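\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gradient flow attains the computational limit\\ for E-, A- and D-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding an optimal approximate design is a concave maximization problem, but with many factors the design space is too large to search. We determine exactly how much efficiency can be guaranteed in polynomial time for additive regression models. If the features of one factor have convex hull $K$, the answer is $\kappa(K)^2$, where $\kappa(K)$ is a Gaussian comparison constant of $K$. The same value holds for the $E$-, $A$- and $D$-criteria, and $K$ need not be symmetric. We attach a fixed Gaussian tag to each particle of a constrained steepest-ascent flow, and prove that the resulting flow converges globally, at an explicit rate, to a design of efficiency at least $\kappa(K)^2-\varepsilon$. The number of particles is proportional to the number of parameters and does not depend on the number of factors. We then prove that it is NP-hard to guarantee efficiency $\kappa(K)^2+\varepsilon$ by any method. For models that are linear on a cube the limit is $2/\pi$, or about $63.7\%$. For models with quadratic regression functions on a cube, no positive efficiency can be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$.
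\end{abstract}

\section{Introduction}

The equivalence theorem of \citet{kw} turned the construction of optimal designs into a problem of convex optimization, and convergent algorithms followed within about a decade \citep{wynn,fedorov}. These algorithms repeatedly maximize a sensitivity function over the design space. That step is easy with two or three factors and quickly becomes impractical as the number of factors grows. Designs for larger experiments are therefore often computed by local search or by metaheuristics, with no assurance about their efficiency.

Recently, \citet{shi} introduced a constrained Wasserstein steepest-ascent flow for the nonsmooth $E$-criterion, following work of \citet{jin} on smooth criteria. They proved that its limit points are stationary, and found numerically that it is more reliable than particle swarm optimization in higher dimensions. Stationarity alone does not bound efficiency; see Proposition~\ref{prop:trap}. Their work thus raises two questions. What efficiency can a flow of this kind guarantee when the number of factors is large? Can any other fast algorithm guarantee more? This paper answers both questions for additive models.

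Let $K\subset\R^k$ be a convex body, that is, a compact convex set with nonempty interior. The design space is $\Omega=K^n\subset\R^d$, where $d=nk$, and the mean response at $x\in\Omega$ is $\theta_0+\theta^\T Bx$, where $B\in\R^{m\times d}$ is a known matrix of rank $m$. Section~\ref{sec:models} explains why this covers additive models with arbitrary features of each factor. The information matrix of a design $\rho$ for $\theta$ is
\begin{equation}\label{eq:M}
M_\rho=\operatorname{cov}(BX),\qquad X\sim\rho .
\end{equation}
We consider the criteria of \citet{kiefer},
\[
\Phi_p(M)=\{m^{-1}\tr(M^p)\}^{1/p},\qquad -\infty\le p\le0,
\]
with $\Phi_{-\infty}(M)=\lambda_{\min}(M)$, $\Phi_0(M)=\det(M)^{1/m}$, and $\Phi_p(M)=0$ for singular $M$. The values $p=-\infty,-1,0$ give $E$-, $A$- and $D$-optimality. The efficiency of $\rho$ is $\Phi_p(M_\rho)/\Phi_p^\ast$, where $\Phi_p^\ast=\max_\rho\Phi_p(M_\rho)$. The body $K$ is fixed, while $n$, $m$ and $B$ form the input.

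Most complexity results in design theory concern exact designs on an explicit list of candidate points \citep{cerny,nikolov,bansal}. There the difficulty comes from integrality or other combinatorial constraints, and it disappears for approximate designs. On continuous design spaces, moment relaxations converge to optimal approximate designs \citep{decastro}, but their size grows rapidly with the dimension and the relaxation order.

The closest earlier results concern the cube. \citet{nesterov} showed that a semidefinite relaxation approximates the maximum of a positive semidefinite quadratic form on the cube within a factor $2/\pi$. \citet{manchester} deduced a randomized input design whose expected information matrix has efficiency $2/\pi$. \citet{proenca} obtained sparse solutions with the same constant for a covering problem equivalent to an $E$-optimal design problem, and discussed tightness under the unique games conjecture. Building on \citet{grsw} and \citet{khotnaor}, \citet{brs} proved that it is NP-hard to improve on Nesterov's constant. Their theorem shows that the sensitivity function is hard to maximize. It does not show that efficient designs are hard to find: it hides one good point in the design space, whereas an efficient design needs points that are informative in all $m$ directions.

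In this paper, we identify the largest efficiency that can be guaranteed in polynomial time, for every $K$ and every $p\in[-\infty,0]$. The main contributions are as follows.

\smallskip\noindent
(i) We introduce a tagged version of the steepest-ascent flow of \citet{shi}. Its criterion is concave in the particle positions, and it converges globally to a design of efficiency at least $\kappa(K)^2-\varepsilon$, using $O\{km\varepsilon^{-2}\log(1/\varepsilon)\}$ particles (Theorem~\ref{thm:flow}).

\smallskip\noindent
(ii) We prove that it is NP-hard to distinguish models that admit a design with $M_\rho\succeq I$ from models in which every design has $m^{-1}\tr(M_\rho)\le\kappa(K)^2+\varepsilon$ (Theorem~\ref{thm:gap}). This is the main result. Its proof rests on a reduction that hides a whole isotropic design.

\smallskip\noindent
(iii) We conclude that $\kappa(K)^2$ is the exact computational limit (Theorem~\ref{thm:limit}). To our knowledge, the sharp NP-hardness bound is new for each of the $E$-, $A$- and $D$-criteria, even on the cube.

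\smallskip\noindent
(iv) We apply the result to cubes, qualitative factors and second-order models (Section~\ref{sec:examples}). It also gives an inapproximability bound for the smallest ellipsoid containing a zonotope.

\medskip
\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, $e_a$ for a standard basis vector, and $\succeq$ for the Loewner order. The support function of $K$ is $h(y)=\max_{x\in K}x^\T y$. The diameter of $\Omega$ is $D$, its tangent cone at $x$ is $T_\Omega(x)$, and $\Pi$ denotes Euclidean projection. The letter $Z$ denotes a standard normal vector.

\section{Additive models and the Gaussian constant}

\subsection{Additive models}\label{sec:models}

Suppose that each of $n$ factors takes values in a compact set $\mathcal X$, that $g:\mathcal X\to\R^k$ is continuous, and that the mean response is
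\[
\theta_0+\theta^\T\sum_{j=1}^nB_j\,g(z_j),\qquad z\in\mathcal X^n .
\]
The factors may be quantitative, qualitative or multivariate. Let $K$ be the convex hull of $g(\mathcal X)$; after removing redundant features it has nonempty interior. Every design on $\mathcal X^n$ gives a design on $K^n$ with the same information matrix. Conversely, each point of $K^n$ is a convex combination of at most $d+1$ points of $g(\mathcal X)^n$, and splitting the support points of a design in this way can only increase \eqref{eq:M} in the Loewner order. The two design problems are therefore equivalent.

\begin{remark}[The intercept]\label{rem:intercept}
For the $D$-criterion, \eqref{eq:M} has the same determinant as the information matrix for $(\theta_0,\theta)$. If $K=-K$, our theorems also hold as stated for the matrix $\int ff^\T d\rho$, with $f(x)=Bx$, used by \citet{shi}. Indeed, that matrix dominates \eqref{eq:M}, and it equals \eqref{eq:M} for the symmetrized design.
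\end{remark}

\subsection{The Gaussian constant}

For a centred square-integrable random vector $Y$ in $\R^k$, let $Z_Y$ be a centred normal vector with the same covariance matrix.

\begin{definition}[Gaussian constant]
The Gaussian constant of $K$ is
\[
\kappa=\kappa(K):=\inf_Y\frac{\E\,h(Z_Y)}{\E\,h(Y)},
\]
where the infimum is over nonzero, centred, square-integrable $Y$.
\end{definition}

The constant is unchanged by invertible affine maps of $K$. Its reciprocal is a first-moment variant of the Gaussian cotype~2 constant of $h$; constants of this kind were linked to quadratic maximization by \citet{bln}. Recall that $K$ is a zonoid if, after a translation, $h(y)=\int|u^\T y|\,\nu(du)$ for a finite measure $\nu$ on the unit sphere. Intervals, cubes and balls are zonoids.

\begin{proposition}[Range of the constant]\label{prop:kappa}
For every $K$ we have $0<\kappa^2\le2/\pi$, with equality on the right if $K$ is a zonoid.
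\end{proposition}

\begin{proof}
Taking $Y=\pm y$ with equal probabilities gives the ratio $(2/\pi)^{1/2}$. For a zonoid, integrate the inequality
\[
\E|u^\T Z_Y|=(2/\pi)^{1/2}\{\E(u^\T Y)^2\}^{1/2}\ge(2/\pi)^{1/2}\,\E|u^\T Y|
\]
with respect to $\nu$. Positivity follows by comparing $K$ with concentric inner and outer balls.
\end{proof}

\subsection{Stationarity does not control efficiency}

The next proposition explains why the flow has to be modified.

\begin{proposition}[An inefficient local maximum]\label{prop:trap}
Let $\Omega=[-1,1]^m$, $m\ge5$, and $f(x)=x$. The $2m$ particles $\pm(\one-2e_a)$, $a=1,\ldots,m$, form a strict local maximum of $\lambda_{\min}(\int ff^\T d\rho)$ among equal-weight $2m$-particle designs. Their $E$-efficiency is $4/m$.
\end{proposition}

\begin{proof}
The information matrix is $(4/m)I+(1-4/m)\one\one^\T$, with smallest eigenvalue $4/m$. The optimal value is $1$, attained by the uniform design on the vertices. Let $G=(I-\one\one^\T/m)/(m-1)$. At each particle $x$ and for each coordinate $j$,
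\[
(m-1)\,x_j(Gx)_j=1-x_j\one^\T x/m\ge2/m .
\]
Hence each particle is a strict local maximum of $x^\T Gx$ on the cube. The claim follows because the criterion is at most $\int x^\T Gx\,d\rho$, with equality at the given design.
\end{proof}

\section{Tagged steepest-ascent flow}\label{sec:flow}

\subsection{Gaussian tags}

Each particle $x_i\in\Omega$ will carry a vector $\xi_i\in\R^m$ that stays fixed while the particle moves.

\begin{definition}[Tags]\label{def:tags}
Let $0<\varepsilon<1$. Vectors $\xi_1,\ldots,\xi_N\in\R^m$ are $\varepsilon$-tags if
\begin{gather}
\sum_{i=1}^N\xi_i=0,\qquad \frac1N\sum_{i=1}^N\xi_i\xi_i^\T\preceq I,\label{eq:tag1}\\
\frac1N\sum_{i=1}^Nh(A\xi_i)\ge(1-\varepsilon)\,\E\,h(AZ)\quad\text{for all }A\in\R^{k\times m}.\label{eq:tag2}
\end{gather}
\end{definition}

\begin{proposition}[Random tags]\label{prop:tags}
Let $0<\gamma<1$, and let $N$ be even with
\[
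N\ge256\,\varepsilon^{-2}\{km\log(12/\varepsilon)+\log(3/\gamma)\}.
\]
If $Z_1,\ldots,Z_{N/2}$ are independent standard normal vectors in $\R^m$, then the $N$ vectors $\pm Z_i/(1+\varepsilon/4)$ are $\varepsilon$-tags with probability at least $1-\gamma$.
\end{proposition}

The proof is in Appendix~\ref{app:flow}. The tags depend on neither $n$ nor $B$.

\subsection{The tagged criterion}

Fix $\varepsilon$-tags. For $x=(x_1,\ldots,x_N)\in\Omega^N$, let $M(x)$ be the information matrix of $N^{-1}\sum_i\delta_{x_i}$, and define
\[
S(x):=\frac1{2N}\sum_{i=1}^N\bigl(Bx_i\xi_i^\T+\xi_ix_i^\T B^\T\bigr).
\]
The tagged $E$-criterion is $\Psi_{-\infty}(x):=\lambda_{\min}\{S(x)\}$. For $p>-\infty$, let $\Psi_p(x):=\Phi_{2p}\{S(x)\}$ if $S(x)\succeq0$, and $\Psi_p(x):=-\infty$ otherwise. The map $S$ is linear, and $\Phi_{2p}$ is concave and continuous on the positive semidefinite cone \citep[Ch.~6]{pukelsheim}. Thus $\Psi_p$ is concave and upper semicontinuous in the particle positions.

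\begin{proposition}[Comparison with the design criterion]\label{prop:compare}
Let $p\in[-\infty,0]$.

\noindent(i) For every $x\in\Omega^N$, $\Phi_p\{M(x)\}^{1/2}\ge\Psi_p(x)$.

\noindent(ii) For every design $\rho$ with nonsingular $M_\rho$, some $x\in\Omega^N$ satisfies $S(x)=(1-\varepsilon)\kappa M_\rho^{1/2}$. In particular, $\max\Psi_p\ge(1-\varepsilon)\kappa(\Phi_p^\ast)^{1/2}$.
\end{proposition}

\begin{proof}
For (i), let $\bar x$ be the mean of the particles. For a unit vector $q$, \eqref{eq:tag1} and the Cauchy--Schwarz inequality give
\[
q^\T S(x)q=\frac1N\sum_i\{q^\T B(x_i-\bar x)\}(q^\T\xi_i)\le\{q^\T M(x)q\}^{1/2}.
\]
There is nothing to prove unless $S(x)\succeq0$. In that case, by the Courant--Fischer theorem, each ordered eigenvalue of $M(x)$ is at least the square of the corresponding eigenvalue of $S(x)$. Hence $\Phi_p\{M(x)\}\ge\Phi_p\{S(x)^2\}=\Psi_p(x)^2$.

For (ii), let $X\sim\rho$, $\eta=M_\rho^{-1/2}B(X-\E X)$ and $C=\E(X\eta^\T)$. Then $\eta$ is centred with covariance $I$, and $BC=M_\rho^{1/2}$. Let $A\in\R^{d\times m}$ have blocks $A_1,\ldots,A_n\in\R^{k\times m}$. By the definition of $\kappa$ and \eqref{eq:tag2},
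\[
\tr(A^\T C)=\E(X^\T A\eta)\le\sum_j\E\,h(A_j\eta)
\le\frac1\kappa\sum_j\E\,h(A_jZ)
\le\frac1{(1-\varepsilon)\kappa}\cdot\frac1N\sum_{i,j}h(A_j\xi_i).
\]
The function $A\mapsto N^{-1}\sum_{i,j}h(A_j\xi_i)$ is the support function of the compact convex set $\{N^{-1}\sum_ix_i\xi_i^\T:x\in\Omega^N\}$. This set therefore contains $(1-\varepsilon)\kappa C$. Multiplying by $B$ gives the first claim, and taking $\rho$ optimal gives the second.
\end{proof}

Part (i) keeps only the component of the design that is linear in the tags. The same device appears in the analysis of Gaussian rounding \citep{alonnaor}. Here that component is optimized directly over the particle positions, so no rounding step is needed.

\subsection{The flow and its global convergence}

Equip $(\R^d)^N$ with the norm $\|v\|_N^2=N^{-1}\sum_i\|v_i\|^2$ and its inner product, and set $\Psi_p=-\infty$ outside $\Omega^N$. The tagged steepest-ascent flow is
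\begin{equation}\label{eq:flow}
\dot x(t)\in\partial\Psi_p\{x(t)\},
\end{equation}
where $\partial$ denotes the superdifferential.

For the $E$-criterion, $\partial\Psi_{-\infty}(x)$ consists of the vectors $(B^\T G\xi_i-\nu_i)_{i\le N}$. Here $\nu_i$ is an outer normal to $\Omega$ at $x_i$, and $G\succeq0$ has trace one and range in the lowest eigenspace of $S(x)$. The flow follows the element of least norm. By Moreau's decomposition, its velocity is
\[
\dot x_i=\Pi_{T_\Omega(x_i)}(B^\T G^\star\xi_i),\qquad
G^\star\in\arg\min_G\sum_i\bigl\|\Pi_{T_\Omega(x_i)}(B^\T G\xi_i)\bigr\|^2 .
\]
This is the constrained steepest-ascent field of \citet{shi}, with $S(x)$ in place of the information matrix and $\xi_i$ in place of $2f(x_i)$.

\begin{theorem}[Global convergence and efficiency]\label{thm:flow}
Let $p\in[-\infty,0]$ and $\Psi_p\{x(0)\}>-\infty$. Then \eqref{eq:flow} has a unique solution, this solution converges to a maximizer of $\Psi_p$, and
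\[
\Phi_p[M\{x(t)\}]^{1/2}\ge(1-\varepsilon)\,\kappa\,(\Phi_p^\ast)^{1/2}-\frac{D^2}{2t},\qquad t>0 .
\]
In particular, the limiting design has efficiency at least $(1-\varepsilon)^2\kappa^2$.
\end{theorem}

For the $E$-criterion every $x(0)\in\Omega^N$ is allowed. For the other criteria one may, for example, start all particles at the same point, so that $S=0$.

\begin{proof}
Existence, uniqueness and the monotonicity of $t\mapsto\Psi_p\{x(t)\}$ hold for every proper, upper semicontinuous, concave function \citep[Ch.~III]{brezis}. If $x^\ast$ is a maximizer, the supergradient inequality gives, for almost every $t$,
\[
\frac{d}{dt}\,\frac12\|x(t)-x^\ast\|_N^2\le\Psi_p\{x(t)\}-\Psi_p(x^\ast)\le0 .
\]
Integrating and using monotonicity, we obtain $\Psi_p(x^\ast)-\Psi_p\{x(t)\}\le D^2/(2t)$. Every cluster point is thus a maximizer. The distance to any maximizer is nonincreasing, so the trajectory converges. Proposition~\ref{prop:compare} gives the stated bound.
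\end{proof}

\subsection{Particle computation}

For the $E$-criterion, one eigenvector per step is enough. Given $x^l\in\Omega^N$, let $q_l$ be a unit eigenvector for the smallest eigenvalue of $S(x^l)$, and update
\begin{equation}\label{eq:step}
x_i^{l+1}=\Pi_\Omega\bigl\{x_i^l+\alpha\,(q_l^\T\xi_i)B^\T q_l\bigr\},\qquad i=1,\ldots,N .
\end{equation}

\begin{proposition}[Iteration bound]\label{prop:steps}
Let $\alpha=D/(\|B\|L^{1/2})$ and $\hat x=L^{-1}\sum_{l=0}^{L-1}x^l$. For every $x^0\in\Omega^N$,
\[
\lambda_{\min}\{M(\hat x)\}^{1/2}\ge(1-\varepsilon)\,\kappa\,(\Phi_{-\infty}^\ast)^{1/2}-D\|B\|L^{-1/2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:flow}. If $c_K>0$ is the smallest eigenvalue of the covariance matrix of the uniform distribution on $K$, then
\begin{equation}\label{eq:lower}
\Phi_p^\ast\ge c_K\lambda_{\min}(BB^\T).
\end{equation}
Since $D^2=n\operatorname{diam}(K)^2$, efficiency $\kappa^2-O(\varepsilon)$ is reached after $O\{n\operatorname{cond}(BB^\T)\varepsilon^{-2}\}$ steps. The output can be used to start the untagged flow, along which the criterion can only increase.

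\section{The computational limit}\label{sec:limit}

\subsection{Hiding an isotropic distribution}

We reduce from the following problem, which is NP-hard for some absolute constant $\gamma_0>0$ \citep{fhks}. A $5$-regular graph is given. It is either \emph{colourable}, meaning that it has a proper $3$-colouring, or \emph{far from colourable}, meaning that every $3$-colouring leaves at least a fraction $\gamma_0$ of the edges monochromatic. The task is to decide which case holds.

The combinatorial part of the argument is the following proposition, which does not involve $K$.

\begin{proposition}[Isotropic reduction]\label{prop:core}
For every $\delta\in(0,1)$ there are an integer $r$ and a polynomial-time algorithm with the following property. Given a $5$-regular graph, it outputs a rational number $\mu>0$ and a list of rational $r\times m$ matrices $T_\omega$ such that, with $\E_\omega$ denoting the average over the list,
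\begin{equation}\label{eq:iso}
\E_\omega(T_\omega^\T T_\omega)=\mu I .
\end{equation}

\noindent(a) If the graph is colourable, there is a random map $\omega\mapsto a(\omega)\in\{1,\ldots,r\}$ for which the random vector $\vartheta=\E_\omega(T_\omega^\T e_{a(\omega)})$ has mean zero and
\[
\operatorname{cov}(\vartheta)\succeq(1-\delta)\,\frac{\mu}{m}\,I .
\]

\noindent(b) If the graph is far from colourable, then $\E_\omega\|T_\omega\theta\|_\infty\le\delta\mu^{1/2}\|\theta\|$ for every $\theta\in\R^m$.
\end{proposition}

The proof is in Appendix~\ref{app:core}. By \eqref{eq:iso}, $\|\vartheta\|^2\le\mu$ for every map $a$. Part (a) thus says that this bound is nearly attained in all directions at once. A single long vector $\vartheta$ would suffice for quadratic maximization, but would say nothing about $\lambda_{\min}$ or the determinant. Part (a) also uses $e_{a(\omega)}$ without a sign, which allows $K$ to be asymmetric.

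\subsection{A gap between the smallest and the average eigenvalue}

We combine Proposition~\ref{prop:core} with a test based on the central limit theorem, in the manner of \citet{grsw} and \citet{brs}.

\begin{theorem}[Hardness of approximate design]\label{thm:gap}
For every convex body $K$ and every $\varepsilon>0$ there is a polynomial-time algorithm that maps a $5$-regular graph to a rational matrix $B\in\R^{m\times nk}$, with $BB^\T$ a positive multiple of $I$, such that:

\noindent(a) if the graph is colourable, some design on the extreme points of $K^n$ satisfies $\E(BX)=0$ and $M_\rho\succeq I$;

\noindent(b) if the graph is far from colourable, then $\|Bx\|^2\le(\kappa^2+\varepsilon)m$ for every $x\in K^n$.
\end{theorem}

\begin{proof}
Fix a small rational $\delta_0>0$. The ratio defining $\kappa$ is continuous under convergence of laws in the $2$-Wasserstein distance. We may therefore choose a centred $Y$, uniformly distributed on a finite list of rational vectors, with
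\[
\E\,h(Z_Y)\le(\kappa+\delta_0)\,b,\qquad b:=\E\,h(Y)>0 .
\]
Let $Y_1,Y_2,\ldots$ be independent copies of $Y$. By Lemma~\ref{lem:clt} there is a constant $C$, not depending on $r$, such that
\begin{equation}\label{eq:clt}
\E\,h\Bigl(\sum_{a=1}^ry_aY_a\Bigr)\le(\kappa+2\delta_0)\,b\,\|y\|+C\|y\|_\infty,\qquad y\in\R^r .
\end{equation}
Apply Proposition~\ref{prop:core} with $\delta\le\delta_0$ so small that $C\delta\le\delta_0b$.

\textit{Step 1: The model.}
Introduce one factor $j$ for each of the equally likely outcomes of $(\omega,Y_1,\ldots,Y_r)$. Their number $n$ is polynomial in the size of the graph, because $r$ and $Y$ are fixed. Define
\[
A_j:=(Y_1,\ldots,Y_r)\,T_\omega\in\R^{k\times m},\qquad
B_0x:=\frac1n\sum_{j=1}^nA_j^\T x^{(j)},
\]
where $x=(x^{(1)},\ldots,x^{(n)})\in K^n$. The $Y_a$ are independent and centred, so \eqref{eq:iso} gives $B_0B_0^\T=n^{-1}\mu\,\E(\|Y\|^2)\,I$.

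\textit{Step 2: Colourable graphs.}
For each $y\in\R^k$ choose an extreme point $\chi(y)$ of $K$ with $\chi(y)^\T y=h(y)$. Given the random map $a$ of Proposition~\ref{prop:core}(a), set $X^{(j)}=\chi(Y_{a(\omega)})$. For fixed $\omega$ and a fixed map $a$, the average of $Y_{a'}^\T\chi(Y_{a(\omega)})$ over $Y_1,\ldots,Y_r$ is $b$ if $a'=a(\omega)$ and is zero otherwise. Hence
\[
B_0X=b\,\E_\omega(T_\omega^\T e_{a(\omega)})=b\,\vartheta .
\]
The law of $X$ is thus a design with $\E(B_0X)=0$ and $\operatorname{cov}(B_0X)\succeq c_0I$, where $c_0=(1-\delta_0)b^2\mu/m$.

\textit{Step 3: Graphs that are far from colourable.}
Let $x\in K^n$ and $\|\theta\|=1$. By \eqref{eq:iso}, $\E_\omega\|T_\omega\theta\|\le\mu^{1/2}$. Applying \eqref{eq:clt} with $y=T_\omega\theta$, and then Proposition~\ref{prop:core}(b), we get
\[
\theta^\T B_0x\le\frac1n\sum_jh(A_j\theta)
\le(\kappa+2\delta_0)\,b\,\E_\omega\|T_\omega\theta\|+C\,\E_\omega\|T_\omega\theta\|_\infty
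\le(\kappa+3\delta_0)\,b\,\mu^{1/2}.
\]
Therefore $\|B_0x\|^2\le(\kappa+3\delta_0)^2(1-\delta_0)^{-1}c_0m$.

Finally, compute a rational number $c$ with $1\le c^2c_0\le1+\delta_0$ and put $B=cB_0$. This needs only a fixed rational approximation of the constant $b$. Both claims follow when $\delta_0$ is small enough.
\end{proof}

\subsection{The exact threshold}

An algorithm for the design problem takes a rational matrix $B$ and returns a design on $K^n$ as a list of rational points and weights. For part (i) below we assume that $K$ has a polynomial-time weak separation oracle in the sense of \citet{gls}, as rational polytopes and the unit ball do. Part (ii) needs no such assumption.

\begin{theorem}[Computational limit]\label{thm:limit}
Fix a convex body $K$, a number $\varepsilon>0$, and $p\in[-\infty,0]$ that is rational or infinite.

\noindent(i) There is a randomized polynomial-time algorithm that, with probability at least $0.99$, returns an equal-weight design with $O(m)$ points and $\Phi_p$-efficiency at least $\kappa(K)^2-\varepsilon$.

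\noindent(ii) If a polynomial-time algorithm always returns a design of $\Phi_p$-efficiency at least $\kappa(K)^2+\varepsilon$, then $\mathrm{P}=\mathrm{NP}$. If a randomized one does so with probability at least $1/2$, then $\mathrm{RP}=\mathrm{NP}$. This remains true if the input is restricted to matrices with $BB^\T$ proportional to $I$.
\end{theorem}

\begin{proof}
For (i), draw rational $(\varepsilon/4)$-tags by Proposition~\ref{prop:tags} and Remark~\ref{rem:round}. By Proposition~\ref{prop:compare}, it suffices to maximize the concave function $\Psi_p$ with additive error $(\varepsilon/4)(\Phi_p^\ast)^{1/2}$. By \eqref{eq:lower}, this requires only polynomially many bits of accuracy. The domain of $\Psi_p$ contains a ball whose radius is at worst exponentially small: apply Proposition~\ref{prop:compare}(ii) to the uniform design, and move all particles halfway to a common interior point. The ellipsoid method \citep[Chs~3--4]{gls} therefore solves this convex programme in polynomial time.

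For (ii), run the algorithm on the matrix from Theorem~\ref{thm:gap}, applied with $\varepsilon/2$. Let $M$ be the information matrix of its output, and recall that $\lambda_{\min}(M)\le\Phi_p(M)\le m^{-1}\tr(M)$. For a colourable graph $\Phi_p^\ast\ge1$, so a successful run has $m^{-1}\tr(M)\ge\kappa^2+\varepsilon$. For a graph that is far from colourable, every design has $m^{-1}\tr(M)\le\kappa^2+\varepsilon/2$. Comparing $m^{-1}\tr(M)$ with a fixed rational number between these values decides the colouring problem, with one-sided error in the randomized case.
\end{proof}

\begin{remark}
On the hard instances $\operatorname{cond}(BB^\T)=1$, so the iteration \eqref{eq:step} reaches $E$-efficiency $\kappa^2-\varepsilon$ in $O(n\varepsilon^{-2})$ steps. No exchange algorithm, metaheuristic or semidefinite hierarchy that runs in polynomial time can guarantee a larger constant there, unless $\mathrm{RP}=\mathrm{NP}$. Part (ii) holds for every criterion lying between $\lambda_{\min}(M)$ and $m^{-1}\tr(M)$.
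\end{remark}

\section{Examples}\label{sec:examples}

\subsection{First-order models on the cube}

For $K=[-1,1]$, Proposition~\ref{prop:kappa} gives the limit $2/\pi$. This is the ordinary first-order model on the zonotope $B[-1,1]^d$, and it arises whenever a linear system is probed by an input of bounded amplitude. The constant of \citet{manchester} thus cannot be improved for general $B$. The limit is also $2/\pi$ for products of balls of any fixed dimension. The hardness extends to locally optimal designs for logistic regression with linear predictor $\theta_0+\theta^\T Bx$, since at the nominal value zero the information matrix is proportional to \eqref{eq:M}.

\begin{corollary}[Enclosing ellipsoids]
For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate the least volume of an ellipsoid containing a zonotope $B[-1,1]^d\subset\R^m$ within a factor $(\pi/2-\varepsilon)^{m/2}$.
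\end{corollary}

\begin{proof}
The smallest ellipsoid has the form $\{z:z^\T Hz\le1\}$. In case (a) of Theorem~\ref{thm:gap}, $\tr(H)\le\tr(HM_\rho)\le1$, so $\det(H)\le m^{-m}$. The volume is then at least that of a ball of radius $m^{1/2}$. In case (b), a ball of radius $\{(2/\pi+\varepsilon')m\}^{1/2}$ contains the zonotope, where $\varepsilon'>0$ is arbitrary.
\end{proof}

\subsection{Qualitative factors}

For a factor with $s$ levels, $K$ is the simplex with vertices $e_1,\ldots,e_s$, viewed in its affine hull. Take $Y=e_a-\one/s$ with $a$ uniform. Then $\E\,h(Y)=1-1/s$ and $\E\,h(Z_Y)=s^{-1/2}\,\E\max_aZ_a$, where $Z_1,\ldots,Z_s$ are independent standard normal variables. Hence
\begin{equation}\label{eq:simplex}
\kappa^2\le\frac{s\,(\E\max_aZ_a)^2}{(s-1)^2}\le\frac{2s\log s}{(s-1)^2}.
\end{equation}
For three levels the first bound is $27/(16\pi)\approx0.537$, a constant that also occurs in kernel clustering \citep{khotnaor}. Three-level factors are thus strictly harder than two-level factors.

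\subsection{Second-order models}

\begin{corollary}[No constant efficiency]
Let $\varepsilon>0$ and $p\in[-\infty,0]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm attains $\Phi_p$-efficiency $\varepsilon$ for all models on a cube whose regression functions are quadratic forms.
\end{corollary}

\begin{proof}
Let $H$ be a Hadamard matrix of order $k$. For $z\in[-1,1]^k$, let $g(z)$ be the vector of squared entries of $Hz/k$. Its entries are nonnegative and sum to $\|z\|^2/k\le1$. Also $g(0)=0$, and $g$ maps the $a$th row of $H$ to $e_a$. The convex hull of its range is therefore a simplex with $k+1$ vertices. By \eqref{eq:simplex}, $\kappa^2<\varepsilon/2$ when $k$ is a large power of two. The regression functions of the corresponding additive model are quadratic forms on $[-1,1]^{nk}$, and the proof of Theorem~\ref{thm:limit}(ii) applies.
\end{proof}

\section{Discussion}

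Concavity of the criterion does not make approximate design tractable in high dimensions. For additive models, the efficiency that can be guaranteed in polynomial time depends only on the geometry of a single factor, and it is the same for the smooth $D$- and $A$-criteria as for the nonsmooth $E$-criterion. A steepest-ascent particle flow attains it once the particles are tagged.

The limit is a worst case over the matrix $B$. It does not prevent better results for particular models, such as the full second-order model studied by \citet{shi}, whose symmetry gives optimal designs in closed form. We have not compared the tagged and untagged flows numerically. The exact value of $\kappa$ for the simplex, and the computational limit for second-order models on a single high-dimensional ball, are not settled here.

\appendix
\section*{Appendices}

Appendix~\ref{app:prelim} collects two auxiliary lemmas. Appendices~\ref{app:flow} and~\ref{app:core} give the proofs deferred from Sections~\ref{sec:flow} and~\ref{sec:limit}.

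\section{Additional preliminaries}\label{app:prelim}

\subsection{A central limit bound}

\begin{lemma}\label{lem:clt}
Let $Y_1,Y_2,\ldots$ be independent copies of a bounded centred random vector $Y$ in $\R^k$. For every $\delta>0$ there is $C$ such that, for all $r$ and all $y\in\R^r$,
\[
\E\,h\Bigl(\sum_ay_aY_a\Bigr)\le\{\E\,h(Z_Y)+\delta\}\|y\|+C\|y\|_\infty .
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\|y\|=1$. Along any sequence of such vectors with $\|y\|_\infty\to0$, the sums converge in law to $Z_Y$ by Lindeberg's theorem. Their second moments are constant and $h$ is Lipschitz, so the expectations converge to $\E\,h(Z_Y)$. Hence there is $\beta>0$ such that the left side is at most $\E\,h(Z_Y)+\delta$ whenever $\|y\|_\infty\le\beta$. In every case the left side is at most $C_0=\max_{x\in K}\|x\|\,(\E\|Y\|^2)^{1/2}$. Since $\E\,h(Z_Y)\ge0$, we may take $C=C_0/\beta$.
\end{proof}

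\subsection{Projection games with uncorrelated labels}

A projection game consists of a biregular bipartite graph on $U\cup V$, label sets $\Lambda_U$ and $\Lambda_V$, and a map $\pi_{uv}:\Lambda_U\to\Lambda_V$ for each edge $(u,v)$. A labelling $\mathcal A$ satisfies the edge if $\pi_{uv}\{\mathcal A(u)\}=\mathcal A(v)$. We write $\Lambda_o$ for the label set of a vertex $o\in U\cup V$. Random satisfying labellings were used in hardness proofs by \citet{fk}, and the colour permutations below come from \citet{fhks}.

\begin{lemma}\label{lem:game}
Fix $\gamma>0$ and a power of two $Q\ge2$. A $5$-regular graph can be mapped in polynomial time to a projection game, with label sets of constant size and families $\mathcal F_U,\mathcal F_V$ of $\{0,\pm1\}$-valued functions on $\Lambda_U,\Lambda_V$, such that the following hold.

\noindent(i) Within each family the functions are orthogonal and have squared norm $Q$, and $\sum_{\phi}\phi(\sigma)^2=Q-1$ for every label $\sigma$.

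\noindent(ii) If the graph is colourable, there is a random labelling $\mathcal A$ that satisfies all edges and for which the variables $\phi\{\mathcal A(o)\}$, indexed by $o\in U\cup V$ and $\phi\in\mathcal F_o$, are centred and pairwise uncorrelated. Their variance depends only on whether $o$ lies in $U$ or in $V$.

\noindent(iii) If the graph is far from colourable, no labelling satisfies more than a fraction $\gamma$ of the edges.
\end{lemma}

\begin{proof}
Start with the game that joins each edge of the graph to its two endpoints. An edge is labelled by one of its six proper colourings, and an endpoint by a colour. If the graph is far from colourable, at most a fraction $1-\gamma_0/2$ of the constraints can be satisfied. By the parallel repetition theorem \citep{raz}, a constant power of this game has value at most $\gamma$. Call this power $(U,V,\Sigma,\Gamma)$, where $\Sigma$ and $\Gamma$ are the label sets. Each $u\in U$ has the same constant number $\Delta$ of distinct neighbours. If the graph is colourable, fix a proper colouring and permute its colours independently and uniformly in each coordinate of the power. This gives a random satisfying labelling in which the label of each vertex is uniform.

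Next we add pads. Let $\mathbb H$ be a vector space over $\mathbb F_2$ with $Q$ elements, and put
\[
\Lambda_V=\Gamma\times\mathbb H,\qquad \Lambda_U=(\Sigma\times\mathbb H^\Delta)\times\mathbb H .
\]
The last component of a label is the vertex's own pad. A label of $u$ also lists one pad for each neighbour. The map $\pi_{uv}$ returns the old projection together with the pad listed for $v$. Property (iii) is preserved. In the colourable case, give all vertices independent uniform pads, and let each $u$ list the true pads of its neighbours. All edges remain satisfied, and each label remains uniform.

Write a label as $(\sigma',\varphi)$, where $\varphi$ is the own pad. Let each family consist of the functions
\[
\phi_{\lambda,\zeta}(\sigma',\varphi)=1(\sigma'=\lambda)\,(-1)^{\zeta\cdot\varphi},\qquad\zeta\in\mathbb H\setminus\{0\},
\]
with $\lambda$ ranging over the possible values of $\sigma'$. Property (i) is immediate. Since labels are uniform, it gives the variances in (ii) and shows that distinct variables at one vertex are orthogonal. Averaging over the own pad shows that each variable is centred.

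Now take variables at two different vertices. If one vertex lies in $U$, its own pad occurs in no other label. If both lie in $V$, neither label contains the pad of the other. In both cases, averaging over one own pad shows that the product has mean zero.
\end{proof}

\section{Proofs for Section~\ref{sec:flow}}\label{app:flow}

\subsection{Proof of Proposition~\ref{prop:tags}}

\begin{proof}
This is the usual net argument behind Dvoretzky's theorem; see \citet{vershynin} for the Gaussian concentration, covering and singular value bounds used below. Put $\delta=\varepsilon/4$ and $N'=N/2$, so that $N'\delta^2/8\ge km\log(3/\delta)+\log(3/\gamma)$. The function $\bar h(y)=\{h(y)+h(-y)\}/2$ is a norm on $\R^k$. Hence $\|A\|_\ast:=\E\,\bar h(AZ)=\E\,h(AZ)$ is a norm on $\R^{k\times m}$.

For $u$ in the dual unit ball of $\bar h$, we have $\|A\|_\ast\ge\E|u^\T AZ|=(2/\pi)^{1/2}\|A^\T u\|$. The map $z\mapsto\bar h(Az)$ is therefore $(\pi/2)^{1/2}\|A\|_\ast$-Lipschitz. Let $F(A)=\sum_i\bar h(AZ_i)/N'$. If $\|A\|_\ast=1$, Gaussian concentration gives
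\[
\Pr\{|F(A)-1|>\delta\}\le2\exp(-N'\delta^2/\pi).
\]
The unit sphere of $\|\cdot\|_\ast$ has a $\delta$-net with at most $(3/\delta)^{km}$ points. Thus, with probability at least $1-2\gamma/3$, we have $|F-1|\le\delta$ on the net. Since $F$ is a seminorm, on the whole sphere it is then at most $(1+\delta)/(1-\delta)$, and hence at least
\[
1-\delta-\delta(1+\delta)/(1-\delta)\ge1-3\delta .
\]
Dividing by $1+\delta$ gives \eqref{eq:tag2}.

The largest singular value of $(Z_1,\ldots,Z_{N'})$ exceeds $(1+\delta/2)N'^{1/2}+m^{1/2}$ with probability at most $\exp(-N'\delta^2/8)\le\gamma/3$. As $m^{1/2}\le\delta N'^{1/2}/2$, this gives the second condition in \eqref{eq:tag1}. The first holds because the tags come in opposite pairs.
\end{proof}

\begin{remark}[Rational tags]\label{rem:round}
Suppose each tag is moved by at most $\beta$, keeping the pairs opposite. The left side of \eqref{eq:tag2} changes by at most $(\pi/2)^{1/2}\beta\|A\|_\ast$, and division by $1+\beta$ restores \eqref{eq:tag1}. So $(\varepsilon/2)$-tags can be rounded to $\varepsilon$-tags with $O\{\log(m/\varepsilon)\}$ bits of precision.
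\end{remark}

\subsection{Proof of Proposition~\ref{prop:steps}}

\begin{proof}
The vector $v^l$ with components $(q_l^\T\xi_i)B^\T q_l$ is a supergradient of $\lambda_{\min}\{S(\cdot)\}$ at $x^l$, and $\|v^l\|_N\le\|B\|$ by \eqref{eq:tag1}. Let $x^\ast$ maximize $\Psi=\Psi_{-\infty}$. Projection is nonexpansive, so
\[
\|x^{l+1}-x^\ast\|_N^2\le\|x^l-x^\ast\|_N^2-2\alpha\{\Psi(x^\ast)-\Psi(x^l)\}+\alpha^2\|B\|^2 .
\]
Summing over $l$ and using concavity gives
\[
\Psi(x^\ast)-\Psi(\hat x)\le D^2/(2\alpha L)+\alpha\|B\|^2/2=D\|B\|L^{-1/2}.
\]
Now apply Proposition~\ref{prop:compare}.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}\label{app:core}

\subsection{Proof of Proposition~\ref{prop:core}}

The construction borrows two known ideas. One is to combine independent copies of a game through a Hadamard code, as in the direct sums of \citet{chan}. The other is to hide the projected coordinates among many unprojected ones, as in the smooth games of \citet{khot}. Isotropy comes from the pads of Lemma~\ref{lem:game} and from the fact that all nonzero Hadamard codewords have the same weight.

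\begin{proof}
\textit{Step 1: Constants.}
Choose, in this order, a large $R$, a large power of two $J$, a small $\beta>0$, a large integer $\ell\ge J$, a large power of two $Q$ and a small $\gamma>0$, so that
\begin{gather}
\frac1R+\Bigl\{9^J\Bigl(\beta^2+\frac{JR^2}{\ell}\Bigr)\Bigr\}^{1/4}+\frac1{J^{1/2}}+\frac{JR^2\gamma^{1/2}}{\beta^2}\le\frac\delta2,\label{eq:const1}\\
(1-1/J)(1-1/Q)^\ell\ge1-\delta.\label{eq:const2}
\end{gather}
Take the game of Lemma~\ref{lem:game} for these $\gamma$ and $Q$. Let $\mathbb F$ be a vector space over $\mathbb F_2$ with $J$ elements.

A \emph{site} is a tuple $s=(s_1,\ldots,s_\ell)$ with exactly $J/2$ entries in $V$ and the others in $U$. Let $\mathcal S$ be the set of sites, and let $\Lambda_s=\prod_i\Lambda_{s_i}$. We first work with vectors $\psi=(\psi_s)_{s\in\mathcal S}$, where $\psi_s\in\R^{\Lambda_s}$.

\textit{Step 2: The tests.}
An outcome $\omega$ consists of the following independent and uniformly distributed objects: an injection $\iota:\mathbb F\to\{1,\ldots,\ell\}$; edges $(u_i,v_i)$ of the game, for $i=1,\ldots,\ell$; and functions $z_c:\Lambda_U\to\{\pm1\}$, for $c\in\mathbb F$. There are polynomially many outcomes. Let $\Lambda_\omega$ be the set of tuples whose $i$th entry lies in $\Lambda_V$ if $i\in\iota(\mathbb F)$ and in $\Lambda_U$ otherwise.

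For $w\in\mathbb F\setminus\{0\}$, put $I_w=\{\iota(c):c\cdot w=1\}$, a set of size $J/2$. Let $s^w$ be the site whose $i$th entry is $v_i$ if $i\in\iota(\mathbb F)\setminus I_w$ and $u_i$ otherwise. Let $\pi_w:\Lambda_{s^w}\to\Lambda_\omega$ apply $\pi_{u_iv_i}$ in each coordinate $i\in I_w$ and leave the other coordinates unchanged. Define
\[
z^w(\sigma)=\prod_{c:\,c\cdot w=1}z_c(\sigma_{\iota(c)}),\qquad
(P_w\psi)(\tau)=\sum_{\sigma:\,\pi_w(\sigma)=\tau}z^w(\sigma)\,\psi_{s^w}(\sigma),
\]
and
\[
(\widetilde T_\omega\psi)(y,\tau)=\frac1J\sum_{w\ne0}(-1)^{w\cdot y}(P_w\psi)(\tau),\qquad(y,\tau)\in\mathbb F\times\Lambda_\omega .
\]
The number $r=J|\Lambda_\omega|$ of output coordinates is a constant, and we enumerate them as $1,\ldots,r$. We use two facts.

\smallskip\noindent
(F1) The site $s^w$ is uniform on $\mathcal S$. Given $s^w$, the set $I_w$ is a uniform subset of size $J/2$ of the $\ell-J/2$ positions at which $s^w$ has entries in $U$. Two distinct labels of $s^w$ can have the same image under $\pi_w$ only if all positions where they differ lie in $I_w$. This has conditional probability at most $(J/2)/(\ell-J/2)\le J/\ell$.

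\smallskip\noindent
(F2) Given $\iota$ and the edges, distinct labels in one fibre of $\pi_w$ differ at a position in $I_w$. Their signs $z^w(\sigma)$ are therefore distinct monomials of degree $J/2$ in independent random signs. In particular, they are orthonormal.

\smallskip
By (F2), the average of $\|P_w\psi\|^2$ over the signs is $\|\psi_{s^w}\|^2$. Parseval's identity on $\mathbb F$ and (F1) then give
\begin{equation}\label{eq:parseval}
\|\widetilde T_\omega\psi\|^2=\frac1J\sum_{w\ne0}\|P_w\psi\|^2,\qquad
\E_\omega\|\widetilde T_\omega\psi\|^2=\mu_0\|\psi\|^2,\qquad
\mu_0:=\frac{1-1/J}{|\mathcal S|}.
\end{equation}

Let $W$ be the matrix with one column for each site $s$ and each choice of $\phi_i\in\mathcal F_{s_i}$, $i=1,\ldots,\ell$. This column equals $\phi_1\otimes\cdots\otimes\phi_\ell$ at the site $s$ and vanishes at all other sites. Let $m$ be the number of columns. By Lemma~\ref{lem:game}(i), $W^\T W=Q^\ell I$. Set
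\[
T_\omega:=\widetilde T_\omega W,\qquad\mu:=Q^\ell\mu_0 .
\]
These are rational and computable in polynomial time, and \eqref{eq:iso} follows from \eqref{eq:parseval}.

\textit{Step 3: Colourable graphs.}
Let $\mathcal A_1,\ldots,\mathcal A_\ell$ be independent copies of the labelling in Lemma~\ref{lem:game}(ii). Label each site by $\mathcal A(s)=(\mathcal A_i(s_i))_{i\le\ell}$, and let $\psi^{\mathcal A}_s$ be the indicator vector of $\mathcal A(s)$. For an outcome $\omega$, define $a(\omega)=(y,\tau)$ as follows. Put $\tau_i=\mathcal A_i(v_i)$ if $i\in\iota(\mathbb F)$, and $\tau_i=\mathcal A_i(u_i)$ otherwise. Let $y$ be the sum of those $c\in\mathbb F$ for which $z_c\{\mathcal A_{\iota(c)}(u_{\iota(c)})\}=-1$. Every edge is satisfied, so for all $w\ne0$,
\[
\pi_w\{\mathcal A(s^w)\}=\tau,\qquad z^w\{\mathcal A(s^w)\}=(-1)^{w\cdot y}.
\]
The $(s,\sigma)$ entry of $\widetilde T_\omega^\T e_{a(\omega)}$ is therefore
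\[
\frac1J\sum_{w\ne0}1(s^w=s)\;1[\pi_w(\sigma)=\pi_w\{\mathcal A(s)\}]\;z^w(\sigma)\,z^w\{\mathcal A(s)\}.
\]
By (F2) and (F1), its average over $\omega$ is $\mu_0\,1\{\sigma=\mathcal A(s)\}$. Hence $\vartheta=\mu_0W^\T\psi^{\mathcal A}$. The coordinate of $\vartheta$ indexed by $(s,\phi_1,\ldots,\phi_\ell)$ is
\[
\mu_0\prod_{i=1}^\ell\phi_i\{\mathcal A_i(s_i)\}.
\]

The factors in this product are independent and centred. Two distinct indices differ in the pair $(s_i,\phi_i)$ for some $i$, so their coordinates are uncorrelated by Lemma~\ref{lem:game}(ii). All coordinates have the same variance, because every site has exactly $J/2$ entries in $V$. Thus $\vartheta$ is centred and its covariance is a multiple of $I$. By Lemma~\ref{lem:game}(i) and \eqref{eq:const2},
\[
\|\vartheta\|^2=\mu_0^2\,|\mathcal S|\,(Q-1)^\ell=\mu\,(1-1/J)(1-1/Q)^\ell\ge(1-\delta)\mu .
\]
This proves (a).

\textit{Step 4: Graphs that are far from colourable.}
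Since $\mu_0\|W\theta\|^2=\mu\|\theta\|^2$, it suffices to show that $\E_\omega\|\widetilde T_\omega\psi\|_\infty\le\delta\mu_0^{1/2}\|\psi\|$ for all $\psi$. Normalize $\psi$ so that the average of $\|\psi_s\|^2$ over the sites is $1$. Then $\mu_0\|\psi\|^2\ge1/2$, and it is enough to prove
\begin{equation}\label{eq:goal}
\E_\omega\|\widetilde T_\omega\psi\|_\infty\le\delta/2 .
\end{equation}
Write $\psi=\psi^1+\psi^2+\psi^3$. The part $\psi^1$ keeps the sites with $\|\psi_s\|>R$. At the remaining sites, $\psi^2$ keeps the entries of absolute value less than $\beta$, and $\psi^3$ keeps the others. For the first two parts we use the bound $\|\widetilde T_\omega\psi^i\|_\infty\le J^{-1}\sum_{w\ne0}\|P_w\psi^i\|_\infty$.

For $\psi^1$, (F1) and (F2) give
\begin{equation}\label{eq:part1}
\E_\omega\|P_w\psi^1\|_\infty\le\frac1{|\mathcal S|}\sum_s\|\psi_s\|\,1(\|\psi_s\|>R)\le\frac1R .
\end{equation}

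For $\psi^2$ we use Bonami's inequality: a polynomial $X$ of degree at most $J$ in independent random signs satisfies $\E X^4\le9^J(\E X^2)^2$ \citep[Ch.~9]{odonnell}. Apply it to each $(P_w\psi^2)(\tau)$ and sum over $\tau$ to get
\[
\E_\omega\|P_w\psi^2\|_\infty^4\le9^J\,\E_\omega\sum_{\sigma,\sigma'}\{\psi^2_{s^w}(\sigma)\}^2\{\psi^2_{s^w}(\sigma')\}^2\,1\{\pi_w(\sigma)=\pi_w(\sigma')\}.
\]
Given $s^w=s$, the terms with $\sigma=\sigma'$ sum to at most $\beta^2\|\psi_s\|^2$. By (F1), the other terms have conditional mean at most $(J/\ell)\|\psi^2_s\|^4\le(J/\ell)R^2\|\psi_s\|^2$. Hence
\begin{equation}\label{eq:part2}
\E_\omega\|P_w\psi^2\|_\infty\le\{9^J(\beta^2+JR^2/\ell)\}^{1/4}.
\end{equation}

For $\psi^3$, let $\mathcal L_s$ be the support of $\psi^3_s$, so that $|\mathcal L_s|\le R^2/\beta^2$. Let $\mathcal C$ be the event that the sets $\pi_w(\mathcal L_{s^w})$, $w\ne0$, are not pairwise disjoint. Fix distinct nonzero $w$ and $w'$. They are linearly independent over $\mathbb F_2$, so some $c$ has $c\cdot w=1$ and $c\cdot w'=0$. Put $i=\iota(c)$, and condition on $\iota$ and on all edges except $(u_i,v_i)$. Then $s^w$ is a function of $u_i$ alone, and $s^{w'}$ is a function of $v_i$ alone. The $i$th coordinates of the labels in $\mathcal L_{s^w}$ and $\mathcal L_{s^{w'}}$ thus assign a list of at most $R^2/\beta^2$ labels to each vertex of $U$ and of $V$.

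If $\pi_w(\mathcal L_{s^w})$ meets $\pi_{w'}(\mathcal L_{s^{w'}})$, then some label in the list of $u_i$ projects to some label in the list of $v_i$. Each pair of positions in the lists defines a labelling of the game, with missing entries filled in arbitrarily. By Lemma~\ref{lem:game}(iii), the two sets therefore meet with probability at most $\gamma R^4/\beta^4$. Summing over $w$ and $w'$ gives $\Pr(\mathcal C)\le J^2R^4\gamma/\beta^4$.

Outside $\mathcal C$, the vectors $P_w\psi^3$ have disjoint supports. By \eqref{eq:parseval}, we then have
\[
\|\widetilde T_\omega\psi^3\|_\infty=\frac1J\max_{w\ne0}\|P_w\psi^3\|_\infty\le J^{-1/2}\,\|\widetilde T_\omega\psi^3\| .
\]
On $\mathcal C$ we use $\|\widetilde T_\omega\psi^3\|_\infty\le\|\widetilde T_\omega\psi^3\|$. Since $\E_\omega\|\widetilde T_\omega\psi^3\|^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:part3}
\E_\omega\|\widetilde T_\omega\psi^3\|_\infty\le J^{-1/2}+JR^2\gamma^{1/2}/\beta^2 .
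\end{equation}
Adding \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3} and using \eqref{eq:const1} proves \eqref{eq:goal}, and hence (b).
\end{proof}

\end{document}
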